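\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\te}{\tilde\eta}
\newcommand{\eps}{\varepsilon}

\title{The storage capacity of hierarchical Hopfield models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How many concepts can a hierarchical Hopfield model retrieve? For their stroke--concept model, Heydenreich, Hirsch and L\"owe gave a sufficient condition for concepts of fixed size and clean cues. We determine the capacity on the logarithmic scale, with a matching converse, for growing concept sizes, any number of strokes and noisy cues. With $N$ features, their network can retrieve $2^{0.26N}$ concepts. The best activation function for the strokes raises the exponent to $N\log 2$, and adding biases raises it to the optimal value $N-o(N)$. We also find the sharp threshold for retrieving all concepts at once from adversarially corrupted cues.
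\end{abstract}

\maketitle

\section{Introduction}

An associative memory holds a list of patterns and has to identify one of them from a damaged copy. Its capacity is the length of the longest list for which this works. The network of Hopfield \cite{Hop} on $N$ neurons recalls of order $N/\log N$ random patterns without error \cite{MPRV}. Sparse patterns allow many more \cite{GHLV,Will}, and many-body interactions lead to polynomial or exponential capacities \cite{DHLUV,KH16}. Krotov and Hopfield \cite{KH21} showed that hidden neurons can replace such interactions. Exponential capacities for other layered networks were recently obtained in \cite{ABLL,KKL}.

Heydenreich, Hirsch and L\"owe \cite{HHL} proposed a hierarchical model for compositional data. One layer detects which of $M$ sparse \emph{strokes} occur in the input. The next layer selects one of $P$ \emph{concepts}, each of which is a union of $L$ strokes. Their main result \cite[Theorem 5.2]{HHL} states that a given concept is retrieved with high probability if, for some $t$ with $t+\rho<(1-\delta)L$,
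\begin{equation}\label{eq:HHL}
P\binom{L}{t+1}\Bigl(\frac LM\Bigr)^{t+1}\to0,
\end{equation}
provided that with high probability at most $\delta L$ of its strokes are missed and at most $\rho$ other strokes fire. They verify this proviso for fixed $L$, polynomial $M$ and uncorrupted cues. In that regime $P$ is polynomial in the number $N$ of features.

This leaves two questions: \emph{What is the true capacity of the model, and how much of it is lost by decoding in layers?}

Closely related problems have been studied in group testing \cite{AJS}, where strokes correspond to items, features to tests, and a concept to the defective set. When all sets of size $L$ are candidates, precise thresholds are known for optimal decoding \cite{CS,SC17,TAS} and for decoding each item separately \cite{MM,SC18}. For a restricted list of candidates, the bounds in \cite{DB,GLS} concern the order of magnitude. We use the likelihood-ratio test of \cite{MM,SC18} and the information densities of \cite{SC17}. Our setting differs in that the list of concepts is random, and the dictionary may be far too large for the strokes themselves to be identified.

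Our results are as follows. Theorem~\ref{thm:main} replaces \eqref{eq:HHL} by a sharp threshold for the same network. It covers noisy cues, arbitrary $M$, and concept sizes up to order $N/\log N$, where the capacity is exponential in $N$. No margin condition is needed, and spurious strokes may vastly outnumber the true ones. Theorem~\ref{thm:units} gives the optimal capacity over all activation functions of the stroke layer, and Theorem~\ref{thm:opt} gives it over all decoders. For clean cues the three answers are $0.264\ldots$, $0.693\ldots$ and $1$ bit per feature, and the last value is attained by a hierarchical network with biases. Finally, Theorem~\ref{thm:all} gives the sharp threshold for retrieving all concepts from all cues within a prescribed distance. It also corrects \cite[Corollary 5.3(ii)]{HHL}. As in \cite{HHL,KH21}, every stored concept has its own neuron.

\medskip
\noindent{\bf Organisation.} Section~\ref{sec:model} describes the model. The results for a single target concept are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:all} treats simultaneous retrieval.

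\section{The Stroke--Concept Memory}\label{sec:model}

We recall the model of \cite[Section 4]{HHL} and add noise to the cue. Logarithms are natural, and
\[
n:=\log N,\qquad p:=n/N .
\]
We identify a binary vector $z$ with its support and write $|z|$ for its weight.

\subsection{Strokes and concepts}
The strokes $\xi^1,\dots,\xi^M\in\{0,1\}^N$ have independent Bernoulli$(p)$ entries. The concepts $S_1,\dots,S_P$ are independent uniform $L$-subsets of $\{1,\dots,M\}$, independent of the strokes. Put $\eta^S:=\bigvee_{\mu\in S}\xi^\mu$ and $\eta^{(\beta)}:=\eta^{S_\beta}$.

The target $\alpha$ is uniform on $\{1,\dots,P\}$. The cue $\te$ arises from $\eta^{(\alpha)}$ by independent noise in each coordinate: an active feature stays active with probability $u$, and an inactive one is switched on with probability $v$. We write $W(y\mid z)$ for the probability that the noise turns $z$ into $y$. The \emph{clean} cue of \cite{HHL} is the case $u=1$, $v=0$.

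\subsection{Layer-wise retrieval rule}
For a constant $\kappa\in(0,1)$ and $\theta:=\kappa n$, the network computes
\begin{equation}\label{eq:net}
O_\mu=|\xi^\mu\cap\te|,\qquad x_\mu=\mathbf 1\{O_\mu\ge\theta\},\qquad
H_\beta=\sum_{\mu\in S_\beta}x_\mu,\qquad \widehat\alpha=\arg\max_{\beta\le P}H_\beta .
\end{equation}
Ties are broken uniformly at random. By symmetry, all targets have the same success probability, so in the proofs we may fix $\alpha$ and $S_\alpha$. We call the strokes in $S_\alpha$ \emph{true} and the others \emph{false}.

\subsection{Heuristic picture and error decomposition}
Let $F_-$ be the number of inactive true strokes and $F_+$ the number of active false strokes. The analysis in \cite{HHL} requires $F_+<L$. However, a false stroke only helps the competitors that contain it. If false strokes fire with probability $q$, then a fraction of about $L/M+q$ of the dictionary is active. A random competitor therefore ties with the target with probability about $(L/M+q)^L$, and we expect the capacity to be the inverse of this quantity.

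\section{Results for a single target concept}\label{sec:results}

\subsection{Setup and notation}
In this section and the next, $u\in(0,1]$ is fixed, while $L,M,P,v$ may depend on $N$. We assume that, as $N\to\infty$,
\begin{equation}\label{eq:standing}
M\to\infty,\qquad 1\le L\le M/2,\qquad L=O(N/\log N),\qquad \limsup v<u .
\end{equation}
The third condition says that a concept leaves a positive fraction of the features inactive. The densities of $\eta^{(\alpha)}$ and of $\te$ are
\[
\pi_0:=1-(1-p)^L,\qquad \pi:=u\pi_0+v(1-\pi_0).
\]
By \eqref{eq:standing} we have $up\le u\pi_0\le\pi$ and $\limsup\pi<u$. Let $h$ be the binary entropy, and let
\[
I(a,b):=a\log\frac ab-a+b,\qquad D(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
\]
The capacities are expressed through
\[
\Lambda:=\log\binom ML,\quad J_\kappa:=nI(\kappa,\pi),\quad J_*:=nD(u\|\pi),\quad
\mathcal I:=h(\pi)-\pi_0h(u)-(1-\pi_0)h(v).
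\]
We say that a retrieval rule has \emph{capacity} $\mathcal C=\mathcal C(N)$ if, for every $\eps>0$,
\[
\PP(\widehat\alpha=\alpha)\to
\begin{cases}1&\text{whenever }\log P\le(1-\eps)\mathcal C,\\ 0&\text{whenever }\log P\ge(1+\eps)\mathcal C.\end{cases}
\]
This determines $\mathcal C$ up to a factor $1+o(1)$. We write ``whp'' for ``with probability tending to one''.

\subsection{Robust concept retrieval}
Consider any rule that maximises $\score(S_\beta)$, where $\score(S)$ is a function of $S$, the strokes and the cue. Let
\[
\Psi:=\binom ML^{-1}\#\bigl\{S:\ |S|=L,\ \score(S)\ge\score(S_\alpha)\bigr\}\ \ge\ e^{-\Lambda}.
\]
The following standard random-coding estimate (compare \cite{PPV}) takes the place of the margin condition.

\begin{proposition}[Reduction to one competitor]\label{prop:psi}
We have
\[
1-\EE\min\{1,P\Psi\}\ \le\ \PP(\widehat\alpha=\alpha)\ \le\ \EE\min\{1,(P\Psi)^{-1}\}.
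\]
\end{proposition}

Hence, for $\mathcal C\to\infty$, the rule has capacity $\mathcal C$ as soon as $-\log\Psi/\mathcal C\to1$ in probability. Evaluating $\Psi$ for \eqref{eq:net} gives our main result.

\begin{theorem}[Capacity of concept retrieval]\label{thm:main}
Assume \eqref{eq:standing} and $\limsup\pi<\kappa<u$.
\begin{itemize}
\item[(i)] The network \eqref{eq:net} has capacity
\[
\min\Bigl\{\log\binom ML,\ \ L\log N\,\Bigl(\kappa\log\frac\kappa\pi-\kappa+\pi\Bigr)\Bigr\}=\min\{\Lambda,LJ_\kappa\}.
\]
\item[(ii)] If $LN^{-I(\kappa,u)}+MN^{-I(\kappa,\pi)}\to0$, then $\PP(\widehat\alpha=\alpha)\to1$ if and only if $P=o\bigl(\binom ML\bigr)$. If moreover $P/\binom ML\to\tau\in(0,\infty)$, then $\PP(\widehat\alpha=\alpha)\to(1-e^{-\tau})/\tau$.
\end{itemize}
\end{theorem}

Part (ii) applies for fixed $L$, polynomial $M$ and clean cues. There it recovers the best case $t=L-1$ of \eqref{eq:HHL} and shows that this case is necessary. Part (i) has the following consequences outside that regime.

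\begin{corollary}\label{cor:regimes}
The network \eqref{eq:net} has the following capacities.
\begin{itemize}
\item[(i)] $L\min\{\log M,\ \kappa(\log N)^2\}$, if $L$ is fixed and the cue is clean.
\item[(ii)] $L\min\{\log M,\ I(\kappa,v)\log N\}$, if $L$ and $v$ are fixed and $0<v<\kappa<u$.
\item[(iii)] $cN\min\{\gamma-1,\ I(\kappa,\pi_c)\}$, if $L\sim cN/\log N$ with $c>0$, $\log M\sim\gamma\log N$ with $\gamma>1$, $v$ is fixed, and $\pi_c:=u-(u-v)e^{-c}<\kappa<u$.
\end{itemize}
\end{corollary}

\begin{remark}[Beyond the good event]
If $\Lambda>(1+\eps)LJ_\kappa$, the proof shows that $F_+/L\to\infty$ in probability. The good event of \cite{HHL} then fails whp for every admissible $\rho$. Nevertheless, the network retrieves $e^{(1-o(1))LJ_\kappa}$ concepts.
\end{remark}

\subsection{Optimal retrieval as a benchmark}
We first keep the concept layer and allow any stroke unit $x_\mu=f_N(\xi^\mu,\te)$, where $f_N$ is a deterministic real-valued function. With the conventions $\log0=-\infty$ and $0\cdot\infty=0$, put
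\[
\ell_\mu:=O_\mu\log\frac u\pi+(|\xi^\mu|-O_\mu)\log\frac{1-u}{1-\pi}.
\]

\begin{theorem}[Optimal stroke units]\label{thm:units}
Assume \eqref{eq:standing}. For every choice of $f_N$ and every $\eps>0$, we have $\PP(\widehat\alpha=\alpha)\to0$ whenever $\log P\ge(1+\eps)\min\{\Lambda,LJ_*\}$. The capacity $\min\{\Lambda,LJ_*\}$ is attained by
\begin{equation}\label{eq:llr}
x_\mu=\mathbf 1\{\ell_\mu\ge(1-n^{-1/4})J_*\}.
\end{equation}
\end{theorem}

The unit \eqref{eq:llr} is the one in \eqref{eq:net}, with a threshold that depends on the weight $|\xi^\mu|$. It is a version of the test in \cite{MM,SC18}. The converse in \cite{SC18} concerns yes/no decisions on single items. Ours must also cover real-valued activities that are pooled by a second layer.

Next we allow any decoder that knows the strokes, the concepts and the cue. Since $\alpha$ is uniform, the best one is the maximum-likelihood rule, with $\score(S)=W(\te\mid\eta^S)$.

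\begin{theorem}[Optimal decoders]\label{thm:opt}
Assume \eqref{eq:standing}. The maximum-likelihood rule has capacity $\min\{\Lambda,N\mathcal I\}$. If $L=o(N/\log N)$, then $N\mathcal I\sim LJ_*$, so that the units \eqref{eq:llr} attain this capacity.
\end{theorem}

In the absence of erasures, the optimal rule is itself hierarchical.

\begin{proposition}[A network with biases]\label{prop:bias}
Let $u=1$ and $v<1$. For any strokes and any concepts, of equal size or not, the network
\begin{equation}\label{eq:bias}
x_\mu=\mathbf 1\{O_\mu\ge|\xi^\mu|\},\qquad
\widehat\alpha=\arg\max_{\beta\le P}\Bigl(H_\beta-|S_\beta|+\frac{|\eta^{(\beta)}|}{N+1}\Bigr)
\end{equation}
is the maximum-likelihood rule.
\end{proposition}

The stroke unit in \eqref{eq:bias} is the COMP test of group testing \cite{AJS}. The score is the penalised score of \cite[Section 7]{HHL} plus a bias that is computed once, when the concept is stored. In particular, for variable concept sizes and $u=1$ this rule is optimal without any size window.

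\begin{corollary}[Bits per feature]\label{cor:bits}
Let the cue be clean, $L\sim cN/\log N$ and $\log M\sim\gamma\log N$, with $c>0$ and $\gamma>1$. Then the capacities are as follows, where the last column is the supremum over $c$, $\gamma$ and $\kappa\in(1-e^{-c},1)$.
\[
\begin{array}{l|l|l}
\text{network}&\mathcal C/N&\sup\mathcal C/(N\log2)\\ \hline
\eqref{eq:net}&c\min\{\gamma-1,\ I(\kappa,1-e^{-c})\}&0.264\ldots\\
\eqref{eq:llr}&c\min\{\gamma-1,\ -\log(1-e^{-c})\}&\log2=0.693\ldots\\
\eqref{eq:bias}&\min\{c(\gamma-1),\ h(e^{-c})\}&1
\end{array}
\]
\end{corollary}

Thus \eqref{eq:bias} retrieves $2^{N-o(N)}$ concepts with $N^2$ strokes and about $N\log2/\log N$ synapses per concept. The gap between the first two rows is caused by the fluctuating weights of the strokes. The same effect is known for the Willshaw model \cite{DAB,Nad}, and the factor $\log 2$ is familiar from \cite{SC18,Will}. For $u<1$ and $L$ of order $N/\log N$, we do not know whether biases suffice to reach $N\mathcal I$.

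\section{Proofs for results in Section~\ref{sec:results}}\label{sec:proofs}

We pass to subsequences whenever this is convenient, and $C$ denotes constants that do not depend on $N$. We use the following elementary facts. First,
\begin{equation}\label{eq:inv}
\EE\frac1{1+\Bin(m,q)}=\frac{1-(1-q)^{m+1}}{(m+1)q}\le\frac1{(m+1)q}.
\end{equation}
Second, a binomial variable $X$ with mean $bm$ satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\PP(X\ge am)\le e^{-mI(a,b)}\quad(a\ge b),\qquad \PP(X\le am)\le e^{-mI(a,b)}\quad(a\le b).
\end{equation}
Third, $D(u\|\pi)$ is of the same order as $\log(e/\pi)$, and so is $I(\kappa,\pi)$ if $\limsup\pi<\kappa$. Finally,
\begin{equation}\label{eq:small}
s/\pi=o\bigl(\log(e/\pi)\bigr)\qquad\text{whenever }s\to0\text{ and }0<s\le\pi/u .
\end{equation}
Indeed, if $\pi\ge\sqrt s$, then $s/\pi\le\sqrt s$. Otherwise $s/\pi$ is bounded and $\log(e/\pi)\to\infty$. We apply \eqref{eq:small} with $s=p$, and with $s=\pi_0$ when $Lp\to0$.

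\subsection{Robust concept retrieval}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Condition on the strokes, $S_\alpha$ and $\te$. The number $Z$ of indices $\beta\ne\alpha$ with $\score(S_\beta)\ge\score(S_\alpha)$ is then $\Bin(P-1,\Psi)$. Retrieval succeeds if $Z=0$, and in any case it succeeds with probability at most $1/(1+Z)$. A union bound and \eqref{eq:inv} give the two inequalities.
\end{proof}

The next lemma bounds $\Psi$ in terms of the error rates of a single stroke unit.

\begin{lemma}\label{lem:binary}
Let $x_\mu=f_N(\xi^\mu,\te)\in\{0,1\}$. Suppose that a true stroke is inactive with probability $o(1)$, and that a false stroke is active with probability at most $e^{-J}$, where $J\to\infty$. Then, for every $\eps>0$, whp
\[
-\log\Psi\ge(1-\eps)\min\{\Lambda,LJ\}.
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/4)$. By Markov's inequality, whp $F_-\le\delta L$ and $F_+\le Me^{-(1-\delta)J}$. Every set counted in $\Psi$ then contains at least $(1-\delta)L$ active strokes.

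Suppose first that $M/L\to\infty$, so that $G:=\min\{\log(M/L),J\}\to\infty$. The fraction of active strokes is at most $(L+F_+)/M\le2e^{-(1-\delta)G}<1$. List a uniform $L$-set in random order. A union bound over the positions of its active strokes yields
\[
\Psi\le2^L\bigl(2e^{-(1-\delta)G}\bigr)^{(1-\delta)L}\le4^Le^{-(1-\delta)^2LG}.
\]
Since $\Lambda\le L\log(eM/L)$, we have $\min\{\Lambda,LJ\}\le L(G+1)$. The claim follows by taking $\delta$ small.

Suppose now that $M\le BL$ for a constant $B$. Then $F_+\le\delta L$ for large $N$, so every set $S$ counted in $\Psi$ has $|S\cap S_\alpha|\ge(1-2\delta)L$. Hence $|S\triangle S_\alpha|\le2\delta M$, and there are at most $e^{Mh(2\delta)}$ such sets. As $\Lambda\ge L\log2\ge M(\log 2)/B$, we obtain $-\log\Psi\ge(1-Bh(2\delta)/\log2)\Lambda$. Again we take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The overlap $O_\mu$ is $\Bin(N,pu)$ for a true stroke and $\Bin(N,p\pi)$ for a false one. By \eqref{eq:chernoff}, the two error probabilities are at most $N^{-I(\kappa,u)}$ and $N^{-I(\kappa,\pi)}=e^{-J_\kappa}$.

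Under the hypothesis of (ii), it follows that whp $F_-=F_+=0$. On this event the maximisers of $H_\beta$ are the concepts equal to $S_\alpha$. The conditional success probability is then given exactly by the identity in \eqref{eq:inv}, with $m=P-1$ and $q=e^{-\Lambda}$. This proves (ii).

For (i), Lemma~\ref{lem:binary} gives the required lower bound on $-\log\Psi$. For the upper bound, let $q$ be the probability that a false stroke fires, given $\te$. Put $T=|\te|$ and $k=\lceil\kappa n\rceil$. Since $N\pi\ge un\to\infty$, whp $T=(1+o(1))N\pi$, and so $k/T\le\kappa/u+o(1)<1$. We have
\[
q\ge\binom Tkp^k(1-p)^T\ge\frac{(Tp)^k}{k!}\,(1-p)^T\Bigl(1-\frac kT\Bigr)^k .
\]
As $Tp=(1+o(1))n\pi$, Stirling's formula shows that the first two factors on the right have product $e^{-(1+o(1))J_\kappa}$. The logarithm of the last factor is $O(k^2/T)=O(np/\pi)$, which is $o(J_\kappa)$ by \eqref{eq:small}. Thus whp $q\ge e^{-(1+o(1))J_\kappa}$.

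Fix $\eps>0$. If $\Lambda\le(1+\eps)LJ_\kappa$, then $-\log\Psi\le\Lambda\le(1+\eps)\min\{\Lambda,LJ_\kappa\}$. Otherwise $eM/L\ge e^{(1+\eps)J_\kappa}$, and hence $Mq/L\to\infty$ in probability. Given $\te$, the variable $F_+$ is $\Bin(M-L,q)$, so whp $F_+\ge Mq/4\ge2L$. Every $L$-set of active strokes has the largest possible score. Therefore
\[
\Psi\ge\Bigl(\frac{F_+-L}M\Bigr)^L\ge(q/8)^L=e^{-(1+o(1))LJ_\kappa}.
\]
Proposition~\ref{prop:psi} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
For fixed $L$ we have $\Lambda\sim L\log M$. In (i), $\pi\sim Ln/N$ and so $J_\kappa\sim\kappa n^2$. In (ii), $\pi\to v$. In (iii), $\pi\to\pi_c$ and $\Lambda\sim c(\gamma-1)N$.
\end{proof}

\subsection{Proofs for optimal stroke units}
Let $w_a$ be the Bernoulli$(a)$ mass function. Then
\begin{equation}\label{eq:chi}
\sum_{y\in\{0,1\}}\frac{w_a(y)^2}{w_\pi(y)}=1+\frac{(a-\pi)^2}{\pi(1-\pi)}\le1+\frac{C(a-\pi)^2}\pi .
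\end{equation}
With $\lambda:=\log(w_u/w_\pi)$, we have $\ell_\mu=\sum_i\xi^\mu_i\lambda(\te_i)$. On the support of $w_u$ we have $|\lambda|\le CD(u\|\pi)$. For a true stroke it follows that
\begin{equation}\label{eq:moments}
\EE\ell_\mu=J_*,\qquad \mathrm{Var}\,\ell_\mu\le CJ_*^2/n .
\end{equation}

For a general $f=f_N$, we measure the activity of a stroke by its rank. Let $\xi'$ be an independent stroke, and put
\[
U_\mu:=\PP\bigl(f(\xi',\te)\ge f(\xi^\mu,\te)\bigm|\xi^\mu,\te\bigr)>0,\qquad Y_\mu:=-\log U_\mu .
\]

\begin{lemma}\label{lem:rank}
For a true stroke $\mu$ and $\delta\in(0,1)$, we have $\EE\bigl(Y_\mu-J_*/(1-\delta)\bigr)_+=o(J_*)$.
\end{lemma}

\begin{proof}
Let $\PP_1$ be the law of $(\xi^\mu,\te)$, and let $\PP_0$ be the product of its marginals. Define $\pi'$ by $\pi=pu+(1-p)\pi'$, so that $|\pi-\pi'|\le p$. Then
\[
\imath:=\log\frac{d\PP_1}{d\PP_0}=\ell_\mu+\ell',\qquad
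\ell':=\sum_{i:\,\xi^\mu_i=0}\log\frac{w_{\pi'}(\te_i)}{w_\pi(\te_i)} .
\]
By \eqref{eq:chi} and \eqref{eq:small}, $\EE e^{\ell'}\le e^{Cnp/\pi}=e^{o(J_*)}$. Jensen's inequality gives $\EE(\ell')_+\le\log(1+\EE e^{\ell'})=o(J_*)$. Together with \eqref{eq:moments}, this yields $\EE(\imath-J_*)_+=o(J_*)$.

Under $\PP_0$, given $\te$, the strokes $\xi^\mu$ and $\xi'$ have the same law. Hence $\PP_0(Y_\mu>z)\le e^{-z}$, and
\[
\PP_1(Y_\mu>z)\le\PP_1\bigl(\imath>(1-\delta)z\bigr)+e^{(1-\delta)z}\,\PP_0(Y_\mu>z)\le\PP_1\bigl(\imath>(1-\delta)z\bigr)+e^{-\delta z}.
\]
Integrating over $z\ge J_*/(1-\delta)$ bounds the expectation in the lemma by $\EE(\imath-J_*)_+/(1-\delta)+1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:units}]
By \eqref{eq:moments} and Chebyshev's inequality, the unit \eqref{eq:llr} misses a true stroke with probability $O(n^{-1/2})$. For a false stroke $\EE e^{\ell_\mu}=1$, so it fires with probability at most $\exp(-(1-n^{-1/4})J_*)$. Lemma~\ref{lem:binary} and Proposition~\ref{prop:psi} show that retrieval succeeds below the stated capacity.

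For the converse, we count the sets that dominate $S_\alpha$ term by term. Order the true strokes so that $x_{\mu_1}\ge\dots\ge x_{\mu_L}$. Let $R_\mu$ be the number of false strokes $\nu$ with $x_\nu\ge x_\mu$. Let $A_j$ consist of $\mu_1,\dots,\mu_j$ and the false strokes counted in $R_{\mu_j}$. Then $A_1\subset\dots\subset A_L$ and $|A_j|=j+R_{\mu_j}$. So there are $\prod_j(1+R_{\mu_j})$ sequences of distinct strokes $\nu_1,\dots,\nu_L$ with $\nu_j\in A_j$ for all $j$. Each of them satisfies $x_{\nu_j}\ge x_{\mu_j}$ for all $j$, and therefore scores at least as much as the target. There are at most $M^L$ sequences in total. Using $\log z\le z$, we obtain
\[
-\log\Psi\le\sum_{\mu\in S_\alpha}\log\frac M{1+R_\mu}\le\sum_{\mu\in S_\alpha}\Bigl(Y_\mu+\frac{MU_\mu}{1+R_\mu}\Bigr).
\]
Given $(\xi^\mu,\te)$, the variable $R_\mu$ is $\Bin(M-L,U_\mu)$. By \eqref{eq:inv}, the last fraction has mean at most $M/(M-L+1)\le2$. Lemma~\ref{lem:rank} now gives
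\[
\EE\Bigl(-\log\Psi-\frac{LJ_*}{1-\delta}\Bigr)_+=o(LJ_*)\qquad\text{for every }\delta\in(0,1).
\]
Hence, for every $\eps>0$, whp $-\log\Psi\le(1+\eps/2)LJ_*$. Since also $-\log\Psi\le\Lambda$, Proposition~\ref{prop:psi} proves the converse.
\end{proof}

\subsection{Proofs for optimal decoders}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Since $\Psi\ge e^{-\Lambda}$, retrieval fails whp if $\log P\ge(1+\eps)\Lambda$. To obtain the bound $N\mathcal I$, we use a standard change of measure (compare \cite{VH}). Put
\[
\jmath:=\log\frac{W(\te\mid\eta^{(\alpha)})}{w_\pi^{\otimes N}(\te)},\qquad\text{so that}\quad\EE\jmath=N\mathcal I .
\]
Given the strokes and concepts, the probability of $\{\widehat\alpha=\alpha,\ \jmath\le z\}$ is at most
\[
\frac1P\sum_{\beta}\sum_ye^zw_\pi^{\otimes N}(y)\,\PP(\text{the decoder maps }y\text{ to }\beta)=\frac{e^z}P .
\]
So the converse follows once we know that, for every $\eps>0$, whp $\jmath\le(1+\eps)N\mathcal I$. We distinguish two cases.

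\emph{Case 1: $Lp\to0$.} Write $\jmath=\jmath_1+\jmath_0$, where $\jmath_1$ collects the coordinates in $\eta^{(\alpha)}$ and $\jmath_0$ the others. As in \eqref{eq:moments}, $\jmath_1$ has mean $N\pi_0D(u\|\pi)\sim LJ_*$ and variance $o((LJ_*)^2)$. Since $|\pi-v|\le\pi_0$, the estimates \eqref{eq:chi} and \eqref{eq:small} give
\[
\EE e^{\jmath_0}\le e^{CN\pi_0^2/\pi}=e^{o(LJ_*)} .
\]
Hence whp $\jmath\le(1+\eps)LJ_*$. Moreover, $\EE\jmath_0=N(1-\pi_0)D(v\|\pi)$ is nonnegative, and it is $o(LJ_*)$ by Jensen's inequality. Thus $N\mathcal I\sim LJ_*$, which proves the converse. Success below the capacity follows from Theorem~\ref{thm:units}, because maximum likelihood is at least as good as any other rule.

\emph{Case 2: $Lp\to c>0$.} Now $LJ_*$ and $N\mathcal I$ are both of order $N$. For $B\subseteq S_\alpha$, let $Q_B$ be the conditional law of $\te$ given $(\xi^\mu)_{\mu\in B}$, and put
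\[
\jmath_B:=\log\frac{W(\te\mid\eta^{(\alpha)})}{Q_B(\te)} .
\]
Then $\jmath_\emptyset=\jmath$. Each $\jmath_B$ is a sum of $N$ independent copies of a variable $Z$. Being a log-likelihood ratio, $Z$ satisfies $\EE e^{-Z}\le1$. Since $\te_1$ takes only two values, $\EE e^Z\le2$. Thus $\EE e^{|Z|}\le3$, and Bernstein's inequality \cite[Section 2.8]{Ver} gives
\[
\PP(|\jmath_B-\EE\jmath_B|>\delta N)\le2e^{-c_\delta N},
\]
where $c_\delta>0$ depends only on $\delta>0$. As $2^L=e^{o(N)}$, whp $|\jmath_B-\EE\jmath_B|\le\delta N$ for all $B$ at once. The choice $B=\emptyset$ proves the converse.

Next we bound the means. Label the true strokes $1,\dots,L$, put $X_j=\xi^j_1$, and write $\MI$ for mutual information. By independence and symmetry,
\[
d_j:=\MI(X_j;\te_1\mid X_1,\dots,X_{j-1})=\MI\bigl(X_j;(\te_1,X_1,\dots,X_{j-1})\bigr)
\]
is nondecreasing in $j$. By the chain rule, $\sum_jd_j=\mathcal I$ and
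\[
\EE\jmath_B=N\sum_{j>|B|}d_j\ge\Bigl(1-\frac{|B|}L\Bigr)N\mathcal I .
\]

Let $\mathcal F$ be generated by the true strokes and $\te$. If $|S|=L$ and $S\cap S_\alpha=B$, then the strokes in $S\setminus B$ are independent of $\mathcal F$. Therefore $\EE[W(\te\mid\eta^S)\mid\mathcal F]=Q_B(\te)$. By Markov's inequality, $S$ is counted in $\Psi$ with conditional probability at most $e^{-\jmath_B}$. A fraction at most $(L/M)^{|B|}$ of all $L$-sets contains $B$. Hence whp
\[
\EE[\Psi\mid\mathcal F]\le\sum_{B\subseteq S_\alpha}\Bigl(\frac LM\Bigr)^{|B|}e^{-\jmath_B}
\le2^Le^{\delta N}\exp\Bigl(-\min\Bigl\{L\log\frac ML,\,N\mathcal I\Bigr\}\Bigr).
\]
Since $L\log(M/L)\ge\Lambda-L$ and $L=o(N)$, whp $-\log\Psi\ge\min\{\Lambda,N\mathcal I\}-2\delta N$. If $\Lambda\ge LJ_*$, the minimum is of order $N$, and we conclude by taking $\delta$ small. If $\Lambda<LJ_*$, then Theorem~\ref{thm:units} already gives success for $\log P\le(1-\eps)\Lambda$.
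\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
For $u=1$,
\[
W(\te\mid\eta^{(\beta)})=\mathbf 1\{\eta^{(\beta)}\subseteq\te\}\,v^{|\te|-|\eta^{(\beta)}|}(1-v)^{N-|\te|},
\]
with $0^0=1$. The target has positive likelihood. So the maximisers are the concepts of largest weight $|\eta^{(\beta)}|$ among those contained in $\te$. The score in \eqref{eq:bias} equals $|\eta^{(\beta)}|/(N+1)$ if $\eta^{(\beta)}\subseteq\te$, and it is negative otherwise. It therefore has the same maximisers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Insert $\pi\to1-e^{-c}$ and $\Lambda\sim c(\gamma-1)N$ in the three theorems. In the first row, the supremum is approached as $\kappa\uparrow1$. Numerically, $\max_cc\,I(1,1-e^{-c})=0.183\ldots$, attained near $c=0.28$. In the other two rows, the supremum is attained at $c=\log2$ and $\gamma=2$.
\end{proof}

\section{Simultaneous Retrieval of All Concepts}\label{sec:all}

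We return to the network \eqref{eq:net} and ask for more: every concept should be retrieved from every nearby cue. The capacity is now governed by the rare concepts that contain many strokes of small weight.

\subsection{Setup and notation}
Assume that $M/L=N^{g+o(1)}$ for some $g\in(0,\infty)$, and that $L$ is either fixed or tends to infinity. Let $P=\lfloor N^{rL}\rfloor$ with $r>0$. For $b\ge0$, let $\mathcal R_b$ be the event that, for every $\alpha\le P$ and every cue within Hamming distance $bLn$ of $\eta^{(\alpha)}$, we have $H_\alpha>H_\beta$ for all $\beta\ne\alpha$. Since $\eta^{(\alpha)}$ has weight about $Ln$ when $Lp$ is small, $b$ is a relative radius.

A competitor can neutralise a stroke of the target in three ways. It can share the stroke, the stroke can be silenced by erasures, or one of the competitor's own strokes can be switched on. Let $s,k,t$ be the corresponding fractions. Accordingly, let $\mathcal T$ be the set of $(s,k,t)\in[0,1]^3$ with $s+k+t=1$. If $L$ is fixed, we also require that $sL,kL,tL$ are integers. Write $I(w):=I(w,1)$, and define
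\[
\Phi(s,k,w):=\max\Bigl\{kI(w),\ \frac{kI(w)+sg}2\Bigr\},
\]
\[
r_*(b):=\min\bigl\{\Phi(s,k,w):\ (s,k,t)\in\mathcal T,\ w\in[\kappa,1],\ k(w-\kappa)+t\kappa\le b\bigr\}.
\]
Here $wn$ represents the weight of the silenced strokes.

\subsection{Robust retrieval from adversarial cues}

\begin{theorem}[Retrieving all concepts]\label{thm:all}
Fix $b\ge0$ and $r>0$. There is a constant $c_0>0$ such that the following holds whenever $L\le c_0N/\log N$.
\begin{itemize}
\item[(i)] If $r<r_*(b)$, then $\PP(\mathcal R_b)\to1$.
\item[(ii)] If $r>r_*(b)$, then $\PP(\mathcal R_b)\to0$. For fixed $L$, we assume here that $bL/\kappa$ is not a positive integer.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:all}
Let $a:=1-\kappa+\kappa\log\kappa$.
\begin{itemize}
\item[(i)] For clean cues, the threshold is $r_*(0)=\min\{g/2,\ ag/(a+g)\}$ if $L\to\infty$. For fixed $L$, it is given by
\[
L\,r_*(0)=\min_{0\le j\le L}\max\Bigl\{ja,\ \frac{ja+(L-j)g}2\Bigr\}.
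\]
\item[(ii)] We have $r_*(b)>0$ if and only if $b<\min\{\kappa,1-\kappa\}$. In that case, let $r<r_*(b)$ and $L\sim cN/\log N$ with $c>0$ small. Then whp all $e^{(1+o(1))rcN}$ concepts are retrieved from all cues within distance $(1+o(1))bcN$.
\end{itemize}
\end{corollary}

\begin{proof}
For $b=0$ we must have $t=0$, and $w=\kappa$ unless $k=0$. So we minimise $\max\{ka,(ka+(1-k)g)/2\}$. Over $k\in[0,1]$, the minimum lies at $k=0$ if $a\ge g$, and at $k=g/(a+g)$ otherwise. This gives (i). Next, $\Phi=0$ if and only if $s=0$ and either $k=0$ or $w=1$. The least value of $k(w-\kappa)+t\kappa$ under these conditions is $\min\{\kappa,1-\kappa\}$. This gives (ii).
\end{proof}

\begin{remark}[Comparison with the earlier uniform bound]
For fixed $L$ and $M=N^\gamma$, \cite[Corollary 5.3(ii)]{HHL} asserts simultaneous retrieval from clean cues for all $r<\gamma/2$, on taking $t=L-1$ there. The union bound in its proof omits the factor $P$ in front of the probability that the good event fails, and the assertion is false for large $\gamma$. Indeed, let $a<r<\gamma/2$. The count of concepts of type II below, with $k=1$ and $w'=\kappa$, shows that whp unboundedly many concepts consist only of strokes of weight less than $\theta$. These have score zero for every cue, so no tie-breaking based on the scores retrieves them all. Corollary~\ref{cor:all}(i), with $g=\gamma$, gives the correct exponent.
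\end{remark}

\subsection{Proof of the threshold}
We first show that the strokes of any two concepts are nearly disjoint. This plays the role of expansion in the decoding of expander codes \cite{SS}. For concepts $\alpha,\beta$, let $m_i$ be the number of strokes in $S_\alpha\cup S_\beta$ that contain the feature $i$, and put $X_{\alpha\beta}:=\sum_i(m_i-1)_+$.

\begin{lemma}[Overlap bound]\label{lem:overlap}
For all $\delta,r>0$ there is $c_0>0$ such that, if $Lp\le c_0$, then whp $X_{\alpha\beta}\le\delta Ln$ for all $\alpha,\beta\le P$.
\end{lemma}

\begin{proof}
Let $z=2Lp\le1$. Given the concepts, the $m_i$ are independent and $\PP(m_i=j)\le z^j/j!$. Hence
\[
\EE z^{-(m_i-1)_+}\le1+\sum_{j\ge2}\frac z{j!}\le e^z .
\]
By Markov's inequality, $\PP(X_{\alpha\beta}>\delta Ln)\le e^{Nz}z^{\delta Ln}=N^{L(2+\delta\log z)}$. Choose $c_0$ with $\delta\log(2c_0)\le-2r-3$, and sum over the at most $N^{2rL}$ pairs.
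\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
By compactness, $r_*$ is right-continuous. So there are $\delta,\eps>0$ with $r+\eps\le r_*(b+\delta)$. We work on the event of Lemma~\ref{lem:overlap}.

Suppose that $H_\beta\ge H_\alpha$ for some $\beta\ne\alpha$ and some admissible cue. Let $E_-$ and $E_+$ be the sets of erased and added features. Partition $S_\alpha$ into $B=S_\alpha\cap S_\beta$, the set $K$ of the remaining inactive strokes, and the set $A$ of the remaining active strokes. Denote their sizes by $sL,kL,tL$. The set $A'$ of active strokes in $S_\beta\setminus S_\alpha$ satisfies $|A'|\ge tL$. Moreover,
\[
|\xi^\mu\cap E_-|\ge(|\xi^\mu|-\theta)_+\quad(\mu\in K),\qquad
|\xi^\nu\cap E_+|+|\xi^\nu\cap\eta^{(\alpha)}|\ge\theta\quad(\nu\in A').
\]
Add up these inequalities. On the left, a feature in $E_-\cup E_+$ is counted at most $m_i$ times, and any other feature at most $(m_i-1)_+$ times. Therefore
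\begin{equation}\label{eq:budget}
\sum_{\mu\in K}(|\xi^\mu|-\theta)_++tL\theta\le|E_-|+|E_+|+X_{\alpha\beta}\le(b+\delta)Ln .
\end{equation}

Now fix $\alpha$, $S_\alpha$ and a partition $(B,K,A)$ of $S_\alpha$. If $t\kappa>b+\delta$, then \eqref{eq:budget} is impossible. Otherwise put $w=\min\{1,\kappa+(b+\delta-t\kappa)/k\}$, with $w=1$ if $k=0$. Then $(s,k,t,w)$ is feasible for $r_*(b+\delta)$, and so $\Phi(s,k,w)\ge r+\eps$.

If $w<1$, the inequality between the outer terms of \eqref{eq:budget} forces $\sum_{\mu\in K}|\xi^\mu|\le wkLn$. By \eqref{eq:chernoff}, it thus has probability at most $N^{-kLI(w)}$, and this bound is trivial if $w=1$. Independently of the strokes, some $S_\beta$ with $\beta\ne\alpha$ contains $B$ with probability at most $\min\{1,P(L/M)^{sL}\}$. Summing over $\alpha$ and the $3^L$ partitions gives
\[
\PP(\mathcal R_b^c)\le o(1)+3^L\max N^{L(\min\{r-kI(w),\ 2r-kI(w)-sg\}+o(1))}\le o(1)+3^LN^{-L(\eps-o(1))}\to0,
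\]
where the maximum is over the partitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
\emph{Step 1: choice of parameters.} Take a feasible $(s,k,t,w)$ with $\Phi(s,k,w)<r$. If $I(w)\ge g$, replacing $(s,k)$ by $(s+k,0)$ preserves feasibility and does not increase $\Phi$. So we may assume that $k=0$ or $I(w)<g$. If $k>0$, choose $w'\in(0,w)$ so close to $w$ that $\Phi(s,k,w')<r$ and $I(w')<g$. If $k=0$, put $w'=\kappa$. Fix $w''$ with $\max\{w',\kappa\}<w''<1$.

Call a stroke \emph{light} if its weight is less than $w'n$, and \emph{heavy} if its weight is at least $w''n$. A light stroke can be silenced by at most $e_N$ erasures, where $e_N=0$ if $w'\le\kappa$ and $e_N=(w'-\kappa)n+1$ otherwise. We may arrange that, for large $N$,
\begin{equation}\label{eq:cost}
k\,e_N+t\lceil\theta\rceil\le bn .
\end{equation}
If $k>0$ and $w>\kappa$, this holds because $k(w'-\kappa)_++t\kappa<b$. Otherwise $ke_N=0$, and it suffices that $t=0$ or $t\kappa<b$. For fixed $L$, this follows from the assumption on $bL/\kappa$. For $L\to\infty$, we achieve it by moving a small amount from $t$ to $s$.

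If $L\to\infty$, we round $kL$ and $tL$ down to integers and let $sL$ be the remainder. This preserves \eqref{eq:cost} and changes the exponents below by $o(L)$.

\emph{Step 2: a vulnerable pair.} A stroke is heavy with probability $1-o(1)$ by \eqref{eq:chernoff}. It is light with probability $N^{-I(w')+o(1)}$ by Stirling's formula. Hence whp there are at least $L+M/2$ heavy strokes. If $k>0$, then $I(w')<g$, so whp there are also at least $L+MN^{-I(w')-o(1)}$ light strokes. Condition on such strokes, and list every concept in uniformly random order.

A concept with index at most $P/2$ is of type I if all its strokes are heavy. A concept with larger index is of type II if its first $(1-k)L$ strokes are heavy and the others are light. The numbers $P_1,P_2$ of concepts of the two types are binomial. Since $r>kI(w')$, their means tend to infinity, and whp
\[
P_1\ge N^{L(r-o(1))},\qquad P_2\ge N^{L(r-kI(w')-o(1))} .
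\]
Label each such concept by the set of its first $sL$ strokes. Given the types, the labels are independent and uniform among the $sL$-sets of heavy strokes. The number $\Gamma$ of these sets satisfies
\[
\Gamma\le\binom M{sL}\le e^L(M/L)^{sL}=N^{L(sg+o(1))}.
\]
The $P_1P_2$ events that a given concept of type I and a given concept of type II have the same label are pairwise independent. Each has probability $1/\Gamma$, and $P_1P_2/\Gamma\to\infty$ because $2r>kI(w')+sg$. By Chebyshev's inequality, whp some $\beta$ of type I and some $\alpha$ of type II share at least $sL$ strokes.

\emph{Step 3: the cue.} Put $m=|S_\alpha\setminus S_\beta|=|S_\beta\setminus S_\alpha|$. No light stroke lies in $S_\beta$, so $kL\le m\le(k+t)L$. If $k=0$, add at most $\lceil\theta\rceil$ features of each stroke in $S_\beta\setminus S_\alpha$ to $\eta^{(\alpha)}$, so that these strokes fire. Then $H_\beta\ge H_\alpha$.

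If $k>0$, apply Lemma~\ref{lem:overlap} with $\delta=k(w''-\kappa)/2$. Consider a stroke in $S_\beta\setminus S_\alpha$ with fewer than $\theta$ features outside $\eta^{(\alpha)}$. Being heavy, it has more than $(w''-\kappa)n$ features inside. Since
\[
\sum_{\nu\in S_\beta\setminus S_\alpha}|\xi^\nu\cap\eta^{(\alpha)}|\le X_{\alpha\beta}\le\delta Ln,
\]
there are at most $kL/2$ such strokes. We can therefore pick $m-kL\le tL$ other strokes of $S_\beta\setminus S_\alpha$ and add, for each of them, $\lceil\theta\rceil$ of its features outside $\eta^{(\alpha)}$. We also silence the $kL$ light strokes of $S_\alpha$ by erasures inside $\eta^{(\alpha)}$. The two operations do not interfere. Now at least $m-kL$ strokes of $S_\beta\setminus S_\alpha$ and at most $m-kL$ strokes of $S_\alpha\setminus S_\beta$ are active. So again $H_\beta\ge H_\alpha$.

In both cases \eqref{eq:cost} shows that at most $bLn$ features were changed. Hence $\mathcal R_b$ fails.
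\end{proof}

The smallness of $Lp$ enters only through Lemma~\ref{lem:overlap}. For larger values of $Lp$, strokes overlap substantially, and we leave the simultaneous capacity in that range open.

\end{document}
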